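# Most General Separators for Temporal Queries with Until

Claude

*Autonomous unpublished manuscript*

## Abstract

A most general separator for a set of positive and negative data examples is a logically weakest query that tells them apart. For path queries in linear temporal logic *LTL* with 'next' and 'eventually', such separators can be recognised in polynomial time. We study queries with 'until' over a finite signature given with the input. For queries built from conjunction and strict 'until', we prove that verifying a most general separator is $\mathrm{coNExpTime}^{\mathrm{NP}}$-complete, and that deciding whether there is a unique one is $\mathrm{NExpTime}^{\mathrm{NP}}$-complete. The lower bounds use unboundedly many atoms and negative examples. In the more expressive language with 'next' and non-strict 'until', uniqueness is decidable in polynomial time, and a most general separator can be computed in polynomial time if subqueries may be shared.

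## 1 Introduction

A query separates an example set $E=(E^+,E^-)$ if it is true in every data instance of $E^+$ and false in every instance of $E^-$. Separators serve as explanations of the examples and as suggestions in query-by-example. The weakest ones form a boundary of the version space [Mitchell, 1982]: they say no more than is needed to exclude the negative examples.

Jung et al. [2024] analysed this boundary for *LTL*-queries with $\land$, $\bigcirc$ (next) and $\Diamond$ (eventually). Their main tool is the weakening frontier, a small set of queries that covers all proper weakenings of a given one. They named 'until' and non-strict operators as future work. These are our subject. We consider the class $\mathcal Q[\mathsf U]$ of queries built from $\land$ and strict until, and the larger class $\mathcal Q[\bigcirc\mathsf U_r]$ built from $\land$, $\bigcirc$ and non-strict until. Neither class has $\lor$, but both can imitate it.

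**Example 1.** Take the positive examples $\{F(2)\}$, $\{A(2),B(3),A(4),F(5)\}$ and $\{B(2),A(3),B(4),F(5)\}$. Let the only negative example have $A,B,F$ at times $0,1,3,4,5$ and nothing at time $2$. The unique most general separator in $\mathcal Q[\mathsf U]$ is
$$r=(A\,\mathsf U\,B)\,\mathsf U\,(A\,\mathsf U\,F).$$
It says that, from time 2 on, $A$ *or* $B$ holds until $F$.

Frontiers in $\mathcal Q[\mathsf U]$ need not be finite. The query $\bigcirc A$ entails every $(\bigcirc^nA)\,\mathsf U\,A$, while each of its proper weakenings entails only finitely many of them. We therefore start from the negative examples and describe the weakest queries that are false in a given instance. This leads to the results in bold.

| query class | separator existence | most general separator verification | unique most general separator existence |
|---|---|---|---|
| path $\bigcirc\Diamond$-queries, $\Diamond$-queries | NP-c. | in P | US-c. |
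| $\mathcal Q[\mathsf U]$ | in PSpace | $\mathbf{coNExpTime^{NP}}$**-c.** | $\mathbf{NExpTime^{NP}}$**-c.** |
| $\mathcal Q[\bigcirc\mathsf U_r]$ | **in P** | **in coNP** | **in P** |

We first show that every $\mathcal Q[\mathsf U]$-query false in an instance entails a conjunction-free query false in it, of at most exponential size. This gives the upper bounds. For the lower bounds, we use polynomially many examples to fix the shape of an exponentially large query while leaving exponentially many of its leaves free. The same construction gives example sets of size polynomial in $n$ with at least $2^{2^n-3}$ most general separators.

The hardness comes from the fact that each nested strict until uses up a time step. Non-strict until does not, and each negative example then has only polynomially many weakest queries that exclude it.

### 1.1 Related Work

The first row of the table is due to Fortin et al. [2023] and Jung et al. [2024]. Ryzhikov et al. [2026] sharpen it for path queries. The class $\mathcal Q[\mathsf U]$ comes from Fortin et al. [2022], who used the queries $(\bigcirc^nA)\,\mathsf U\,A$ to show that examples cannot characterise $\bigcirc A$. Fortin et al. [2023] proved the PSpace bound and noted that separators can be assembled from one conjunct per negative example. We know of no earlier complexity results on most general separators in either until-class.

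Ten Cate et al. [2023] showed that verifying a (weakly) most general separator is NP-complete for conjunctive queries and in P for tree-shaped ones. Propositional until-queries thus turn out to be much harder than relational conjunctive queries. Work on the complexity of learning *LTL*-formulas [Mascle et al., 2023; Bordais et al., 2024] minimises size rather than logical strength.

Our lower bounds borrow two standard tools: Kraft's equality for prefix codes, and a succinct colouring problem in the style of Eiter et al. [1997].

## 2 Data, Queries and Separators

All data and queries are over a finite signature $\sigma\neq\emptyset$ of atoms, which is part of the input. A *data instance* $\mathcal D$ is a finite set of facts $A(i)$ with $A\in\sigma$ and $i\in\mathbb N$ given in unary. Its largest timestamp is $\max\mathcal D$, with $\max\emptyset=0$. We also view $\mathcal D$ as a word over $2^\sigma$, and write $A(i..j)$ for $\{A(i),\dots,A(j)\}$.

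Queries in $\mathcal Q[\mathsf U]$ are built from atoms, $\top$ and $\bot$ using $\land$ and $\mathsf U$. Here $\mathcal D,i\models\varphi\,\mathsf U\,\psi$ iff $\psi$ is true at some $j>i$ and $\varphi$ is true throughout $(i,j)$. We put $\bigcirc\psi=\bot\,\mathsf U\,\psi$ and $\Diamond\psi=\top\,\mathsf U\,\psi$.

The class $\mathcal Q[\bigcirc\mathsf U_r]$ has $\bigcirc$ and $\mathsf U_r$ in place of $\mathsf U$. The query $\varphi\,\mathsf U_r\,\psi$ requires $\psi$ at some $j\ge i$ and $\varphi$ throughout $[i,j)$. So $\varphi\,\mathsf U\,\psi$ is expressed by $\bigcirc(\varphi\,\mathsf U_r\,\psi)$.

'True in $\mathcal D$' means true at time 0. We write $q\models q'$ if $q'$ is true in every instance in which $q$ is. All our queries are *monotone*: adding facts preserves their truth. Repeated subqueries may be shared, although the lower bounds do not need this.

A separator $q$ of $E$ is *most general* in a class if every separator $q'$ in the class with $q\models q'$ is equivalent to $q$. Separators are counted up to equivalence.

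We use the following standard fact [Kučera and Strejček, 2005].

**Lemma 2.** *Suppose that $\bigcirc$ and $\mathsf U$ are nested at most $d$ deep in $q$. Shortening a block of equal consecutive symbols of an instance to length $d+1$ does not change the truth of $q$.*

## 3 Conjunction-Free Queries

A *tree* is a query built by $\mathsf U$ from *leaves* of the form $A$ or $\Diamond A$. Each tree comes with a *level* $\ell$, and a node $i$ steps below its root has *depth* $\ell+i$. A leaf $A$ of depth $i$ is a *letter*, written $A[i]$. The *target* of a tree is its rightmost leaf.

A node of depth $i$ *holds at lag* $y\ge0$ if it is true at time $i+y$, and *fails* there otherwise. In terms of lags, $\mathsf U$ is non-strict:
$$s\,\mathsf U\,t\text{ holds at }y\iff t\text{ holds at some }z\ge y\text{ and }s\text{ holds on }[y,z).\tag{1}$$

**Lemma 3.** *The following hold for trees and lags in any instance.*

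*(a) If an inner node holds at $y$, so does one of its children, and hence one of its leaves. If the target of $t$ holds at $y$, so does $t$.*

*(b) If $t$ holds at $y$, then its target holds at some lag $\ge y$, and $t$ holds at all lags from $y$ to the first such lag.*

*(c) $s\,\mathsf U\,t$ fails at $y$ iff, for some $x\ge y$, its target fails on $[y,x]$ and both $s$ and $t$ fail at $x$.*

*Proof.* Claims (a) and (b) follow from (1) by induction. In (c), $(\Leftarrow)$ follows from (a) and (b). For $(\Rightarrow)$, take the first $x\ge y$ at which $s$ fails, which exists as the instance is finite. Then $t$ fails on $[y,x]$, and so does its target. ∎

A *comb* $\mathsf{comb}(C,B,i,j)=(\cdots((C\,\mathsf U\,B)\,\mathsf U\,B)\cdots)\,\mathsf U\,B$ has the leaves $C[j],B[j],B[j-1],\dots,B[i]$. By (1) and Lemma 3,
$$\mathsf{comb}(C,B,i,j)\text{ holds at lag }0\iff B\text{ occurs at some time }p\ge i\text{ and }C\text{ at all times in }[j,p).\tag{2}$$
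We also need the elementary identity behind Example 1:
$$(\alpha\,\mathsf U_r\,\beta)\,\mathsf U_r\,(\alpha\,\mathsf U_r\,\gamma)\equiv(\alpha\lor\beta)\,\mathsf U_r\,\gamma.\tag{3}$$
From left to right it is immediate. For the converse, split the interval before $\gamma$ just after the last point where $\alpha$ is false, or at its start if there is no such point.

A *$\mathcal D$-tree* is a tree in which every letter $A[i]$ has $i\le\max\mathcal D$ and $A(i)\notin\mathcal D$, and every leaf $\Diamond A$ has depth $\max\mathcal D$. Its level is 0 unless stated otherwise.

**Theorem 4.** *A query $q\in\mathcal Q[\mathsf U]$ is false in $\mathcal D$ iff it entails a $\mathcal D$-tree. One such tree can be computed in polytime, with shared subqueries.*

*Proof.* No leaf of a $\mathcal D$-tree holds in $\mathcal D$ at lag 0, which gives $(\Leftarrow)$.

For $(\Rightarrow)$, we show by downward induction on $i\le\max\mathcal D$ that a query false at $i$ entails a $\mathcal D$-tree of level $i$. Pick a conjunct that is false at $i$. An atom is itself such a tree, and $\bot$ entails any tree. So let the conjunct be $\varphi\,\mathsf U\,\psi$.

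If $i=\max\mathcal D$, then $\psi$ is false in the empty instance. By induction on $\psi$, it entails $A\lor\Diamond A$ for some atom $A$. Hence $\varphi\,\mathsf U\,\psi\models\Diamond A$.

If $i<\max\mathcal D$, then both $\psi$ and $\theta=\varphi\land(\varphi\,\mathsf U\,\psi)$ are false at $i+1$. We have $\varphi\,\mathsf U\,\psi\models\theta\,\mathsf U\,\psi$, and the induction hypothesis applies to $\theta$ and $\psi$.

The construction needs only one tree for each subquery of $q$ and each $i$. ∎

**Corollary 5.** *Every $\mathcal Q[\mathsf U]$-separator of $E$ entails a most general one of the form $\bigwedge_{\mathcal D\in E^-}t_{\mathcal D}$, where each $t_{\mathcal D}$ is a $\mathcal D$-tree.*

*Proof.* By Theorem 4, every separator entails a separator of this form, and there are only finitely many of those. ∎

In particular, a most general separator is unique iff all separators entail it.

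**Example 6.** Let $\mathcal D$ be the negative instance of Example 1, and let $t$ be a $\mathcal D$-tree true in the positive ones. By $\{F(2)\}$, its target is $F[2]$, so $t=t'\,\mathsf U\,(c\,\mathsf U\,F)$. In the two long examples, $c$ cannot hold at both lags 1 and 2. So $t'$ holds at lags 0 and 1, which makes it $A\,\mathsf U\,B$ or $B\,\mathsf U\,A$. In the first case, $t'$ fails at lag 2 of the word $ABAF$, so $c=A$. The second case is symmetric. By (3), $t\equiv r$.

Trees have short countermodels. Let $|t|$ be the number of nodes of $t$, without sharing.

**Lemma 7.** *Let $t$ be a tree and $q\in\mathcal Q[\mathsf U]$, both of temporal depth at most $d$. If $q\not\models t$, then this is witnessed by an instance with maximal timestamp $O(|t|(d+1))$.*

*Proof.* Take any witness $\mathcal W$. Unfolding Lemma 3(c), the failure of $t$ is guaranteed by at most $|t|$ conditions, each saying that an atom is absent from an interval of times. Add to $\mathcal W$ all facts up to time $\max\mathcal W$ that respect these conditions. The result is still a witness and consists of $O(|t|)$ blocks of equal symbols. Now apply Lemma 2. ∎

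## 4 Encoding Colourings by Trees

Our lower bounds start from the following problem. The input is a Boolean circuit describing a loop-free graph $\Gamma$ on $\{0,1\}^n$, a triangle $p_0,p_1,p_2$ in $\Gamma$, and a nonempty set $X$ of further vertices adjacent to $p_2$. For $b\colon X\to\{0,1\}$, let $\Gamma_b$ be $\Gamma$ with the extra edges $\{u,p_{b(u)}\}$ for $u\in X$. Call $b$ *good* if $\Gamma_b$ is not 3-colourable.

Deciding whether a good $b$ exists is $\mathrm{NExpTime}^{\mathrm{NP}}$-hard. To see this, consider a 3CNF $\psi(X,Y)$ whose clauses are listed by a circuit. By the exponential-time Cook–Levin construction, it is $\mathrm{NExpTime}^{\mathrm{NP}}$-complete to decide whether some assignment to $X$ makes $\psi$ unsatisfiable (see [Eiter et al., 1997; Gottlob et al., 1999]). The textbook reduction to 3-colourability turns $\psi$ into a graph described by a small circuit. In that graph, an edge from a variable to $p_0$ or $p_1$ fixes its truth value.

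**Markings.** A *cell* is a pair $e$ of vertices, written as $m=2n$ bits $e_1\dots e_m$. Define $\mu(v,e)\subseteq\{L,R\}$ as follows:

- if $e=(u,u')$ is an edge of $\Gamma$, then $\mu(u,e)=\{L\}$ and $\mu(u',e)=\{R\}$;
- if $e=(u,u)$ with $u\in X$, then $\mu(p_0,e)=\{R\}$, $\mu(p_1,e)=\{L\}$ and $\mu(u,e)=\{L,R\}$;
- $\mu(v,e)=\emptyset$ in all other cases.

Fix a circuit of fan-in two that computes $\mu$. An *address* is a string $a=(v,e,g)\in\{0,1\}^k$, where $g$ assigns values to the gates. It is *correct* if $g$ is the computation on input $(v,e)$. A *marking* $f$ maps each correct address into $\mu(v,e)\cup\{O\}$ and every other address to $O$.

The marking $f_b$ avoids $O$ wherever possible. Where $u\in X$ has a choice, it takes $L$ if $b(u)=0$ and $R$ otherwise. Two vertices are then adjacent in $\Gamma_b$ iff $f_b$ marks one with $L$ and the other with $R$ in some cell. We write $f\le f_b$ if $f(a)\in\{f_b(a),O\}$ for all $a$. Every marking $f$ has some $b$ with $f\le f_b$.

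**The trees $\Psi_f$.** We use *jump atoms* $P,P',P'',P_{1,0},P_{1,1},\dots,P_{m,0},P_{m,1}$, listed in this order as $Q_1,\dots,Q_\nu$. Each jump atom $Q$ has two companions, $\bar Q$ and $\hat Q$. Put
$$J(Q;t_1,\dots,t_l)=\bar Q\,\mathsf U\,(t_1\,\mathsf U\,(\cdots(t_l\,\mathsf U\,Q)\cdots)).$$
For an address $a=(v,e,g)$, let
$$\tau_a=J(P';J(P'';J(P_{1,e_1};\cdots J(P_{m,e_m};f(a))\cdots))).$$
For $1\le j\le k$ and a bit string $a$ of length $j-1$, *layer* $j$ is given by
$$\tau_a=\big((Z_{j,0}\,\mathsf U\,(\tau_{a0}\,\mathsf U\,N_{j,0}))\,\mathsf U\,M_{j,0}\big)\ \mathsf U\ \big((Z_{j,1}\,\mathsf U\,(\tau_{a1}\,\mathsf U\,N_{j,1}))\,\mathsf U\,M_{j,1}\big).$$
Layer 0 is $\tau=Z\,\mathsf U\,(\tau_\varepsilon\,\mathsf U\,N)$. The $Z$-atoms are *tags*, and the $M$- and $N$-atoms are *stops*.

Every atom $C$ other than a tag that can occur in $\tau$ gets three *guards* $C^1,C^3,C^5$. Let $\vec C$ list all the guards. We define a tree of level 2:
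$$\Psi_f=\Big(J(P;\vec C,\tau)\ \mathsf U\ \big(\hat Q_1\,\mathsf U\,(\cdots(\hat Q_\nu\,\mathsf U\,G)\cdots)\big)\Big)\ \mathsf U\ \mathsf{comb}(H,G,4,h+8).$$
Here $h$ is the maximal depth of a leaf in the left child of the root.

Finally, we push some leaves of that left child down. A leaf $C$ is replaced by $Z'\,\mathsf U\,(Z''\,\mathsf U\,(\cdots\mathsf U\,C))$ with fresh tags, where corresponding places in the different $\tau_a$ use the same tags. The required depths are:

| jump atoms, $L,R,O$ | all $\bar Q$, and $\hat P$ | other $\hat Q$ | $C^d$ | $G$ |
|---|---|---|---|---|
| $h$ | $h+1$ | $h+5$ | $d$ more than $C$ | $h+9$ |

The trees $\Psi_f$ are exponentially large, but together they use only a polynomial set $\mathcal H$ of letters. Each atom other than $G$ has a single depth, so we identify it with its letter.

**Lemma 8.** *One can compute in polytime a set $\mathcal X$ of instances over the atoms of $\mathcal H$ with the following property. Consider trees of level 2 whose leaves are in $\mathcal H$ or have the form $\Diamond A$ with depth at least the largest timestamp in $\mathcal X$. Such a tree holds at lag 0 in all members of $\mathcal X$ iff it is $\Psi_f$ for some marking $f$.*

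The proof is in the appendix.

**Pairs.** We evaluate $\Psi_f$ on instances in which certain atoms are never absent together. The set $\Pi$ consists of the pairs

- $(L,R)$;
- $(Q,\bar Q)$ and $(Q,\hat Q)$, for all jump atoms $Q$;
- $(C,C^5)$, for all stops $C$;
- $(C,C^1)$ and $(C,C^3)$, for the stops $C$ of layers $j>n$.

The set $\Pi'$ consists of $(P,\bar P)$, $(P,\hat P)$ and all pairs $(C,C^1)$.

Let $w(C,C')=(C\,\mathsf U\,C')\,\mathsf U\,(C\,\mathsf U\,G)$, of level 2. A *$\Pi$-word* is an instance in which $w(C,C')$ holds at lag 0 for all $(C,C')\in\Pi$. By (3), this means that there is a first time $p\ge4$ with $G(p)$, and that each time in $[4,p)$ carries an atom from every pair. We define $\Pi'$-words likewise.

**Lemma 9.** *With all trees evaluated at lag 0:*

*(a) If $b$ is good, then $\Psi_{f_b}$ holds in every $\Pi$-word.*

*(b) If $b$ is not good, then there is a $\Pi$-word $\mathcal W_b$ in which all $\Psi_f$ with $f\le f_b$ fail and all $\Psi_{f_{b'}}$ with $b'\ne b$ hold.*

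*(c) If some $\Psi_f$ holds in a $\Pi'$-word, then every $\Psi_{f_b}$ holds in it.*

For $\Psi_f$ to fail, each vertex must pick one of three lags, which is its colour. From that lag it jumps to every cell and requires its mark to be absent there. The pair $(L,R)$ then makes the colouring proper. The full proof is in the appendix.

## 5 Complexity

**Theorem 10.** *For $\mathcal Q[\mathsf U]$, with the signature part of the input and no bound on the number of examples:*

*(a) most general separator verification is $\mathrm{coNExpTime}^{\mathrm{NP}}$-complete, and is already hard with one positive example;*

*(b) the existence of a unique most general separator is $\mathrm{NExpTime}^{\mathrm{NP}}$-complete.*

*Proof of the upper bounds.* (a) We recognise the no-instances. First check in polytime that $q$ separates $E$. By Theorem 4, compute a conjunction $q^\circ$ of $\mathcal D$-trees entailed by $q$, one for each $\mathcal D\in E^-$. Then test $q^\circ\models q$ in PSpace [Sistla and Clarke, 1985]. If either check fails, we have a no-instance.

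Otherwise $q\equiv q^\circ$. By Corollary 5, $q$ is not most general iff there are $\mathcal D$-trees $t_{\mathcal D}$ with $q\models t_{\mathcal D}$ for all $\mathcal D$ and $\bigwedge t_{\mathcal D}\not\models q^\circ$. Guess these trees and a witness for the non-entailment. All have exponential size, by Lemma 7. By the same lemma, $q\not\models t_{\mathcal D}$ is an NP question about an exponentially long input.

(b) Guess a separator $\bigwedge t_{\mathcal D}$. Ask the oracle whether some separator $\bigwedge t'_{\mathcal D}$ fails to entail it, again using Lemma 7. ∎

For the lower bounds, we use fresh atoms $A,B,F$. Let $K_0$ be the largest timestamp in $\mathcal X$. List $\mathcal X$, with repetitions, as $\mathcal E_{K_0+1},\dots,\mathcal E_K$, where $K\ge2K_0$.

Let $\mathsf{path}(C,i)=B\,\mathsf U\,(\cdots(B\,\mathsf U\,C))$ be the tree of level 2 with leaves $B[3],\dots,B[i],C[i]$, so that $\mathsf{path}(C,2)=C$. Define the trees of level 1
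$$\mathsf{sel}_x=B\,\mathsf U\,\mathsf{path}(A,x),\qquad\mathsf{late}=\mathsf{comb}(A,B,2,K+1).$$
A *rule* is a tree $s\,\mathsf U\,(u\,\mathsf U\,F)$ of level 0 whose *selector* $s$ and *body* $u$ are as follows:

| | selector | body | range |
|---|---|---|---|
| R1 | $\mathsf{sel}_x$ | $\mathsf{path}(C,i)$ | $K_0<x\le K$, $C(i)\in\mathcal E_x$ |
| R2 | $\mathsf{sel}_x$ | $w(C,C')$ | $3\le x\le K_0$, $(C,C')\in\Pi$ |
| R3 | $\mathsf{late}$ | $w(C,C')$ | $(C,C')\in\Pi$ |
| R4 | $\mathsf{sel}_2$ | $w(C,C')$ | $(C,C')\in\Pi'$ |

Let $q_0$ be the conjunction of the rules R1–R3. Put $q_1=q_0\land r$, with $r$ from Example 1, and let $q_2$ be the conjunction of all rules. Replacing the second $A$ of $r$ by a tree $\Psi$ gives
$$T(\Psi)=(A\,\mathsf U\,B)\,\mathsf U\,(\Psi\,\mathsf U\,F).$$
Below, $A\,\mathsf U\,B$ always has level 1. The rules turn the place where it breaks down into a case distinction.

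**Lemma 11.** *Let $b$ be good. Suppose that $q_0$ is true, that $F[2]$ fails on $[0,y]$, and that at lag $y$ the letter $A[2]$ holds while $A\,\mathsf U\,B$ fails. Then $\Psi_{f_b}$ holds at lag $y$.*

*Proof.* By Lemma 3(b), the rules R1–R3 hold at lag $y$, so we may assume $y=0$. There is a time $x\ge3$ such that $A$ is absent at $x$ and $B$ is absent on $[2,x]$. Hence $\mathsf{sel}_x$ fails if $x\le K$, and $\mathsf{late}$ fails otherwise. The bodies of the corresponding rules must hold.

If $K_0<x\le K$, the $B$-leaves of these bodies fail, so the instance contains $\mathcal E_x$, and Lemma 8 applies. Otherwise the instance is a $\Pi$-word, and Lemma 9(a) applies. ∎

For a rule $t$, let $\mathcal D_t$ contain all facts up to time $3K$, except the $C(i)$ such that $C[i]$ is a leaf of $t$. Define $\mathcal D_0$ in the same way from the letters in $\mathcal H\cup\{A[2],B[2],F[2]\}$. The next lemma, proved in the appendix, excludes unintended separators.

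**Lemma 12.** *One can compute in polytime a set $\mathcal T$ of models of $q_2\land r$ and a nonempty set $\mathcal T'$ of models of $q_2$ that falsify $r$, such that:*

*(a) every $T(\Psi_f)$ is true on $\mathcal T\cup\mathcal T'$;*

*(b) for each rule $t$ in R1–R3, every $\mathcal D_t$-tree true on $\mathcal T$ entails $t$, and the same holds for R4 with $\mathcal T\cup\mathcal T'$;*

*(c) every $\mathcal D_0$-tree true on $\mathcal T$ entails $r$ or is some $T(\Psi_f)$.*

*Proof of the lower bounds in Theorem 10.* For $b$ that is not good, let $\mathcal W_b^*=\mathcal W_b\cup A(2..K)\cup\{F(3)\}$. In this instance, all $\mathsf{sel}_x$ and the bodies of R3 hold at lag 0, so $q_1$ and $q_2$ are true. As $B$ does not occur, $T(\Psi_f)$ is true in $\mathcal W_b^*$ iff $\Psi_f$ holds in $\mathcal W_b$ at lag 0.

(a) Take the positive example $\{F(2)\}$ and the negative examples $\mathcal D_0$ and $\mathcal D_t$, for $t$ in R1–R3. They are separated by $q_1$. We show that $q_1$ is most general iff no $b$ is good.

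Suppose $b$ is good. In a model of $q_1$, let $z$ be the first lag at which $F[2]$ holds. By $r$, one of $A[2]$, $B[2]$ holds at each lag below $z$. So once $A\,\mathsf U\,B$ fails at some $y<z$, it fails on all of $[y,z)$, and $A[2]$ holds there. By Lemma 11, $\Psi_{f_b}$ holds on $[y,z)$. Hence $q_1\models q_0\land T(\Psi_{f_b})$. The latter query is a separator, and $\mathcal T'$ shows that it is strictly weaker than $q_1$.

Suppose no $b$ is good, and let $q'$ be a separator with $q_1\models q'$. For each negative example $\mathcal D$, Theorem 4 gives a $\mathcal D$-tree entailed by $q'$. These trees are true in all models of $q_1$. The one for $\mathcal D_0$ is not of the form $T(\Psi_f)$, as that is false in $\mathcal W_b^*$ when $f\le f_b$. By Lemma 12, $q'\models q_1$.

(b) Take $E^+=\mathcal T\cup\mathcal T'$, and let $E^-$ consist of $\mathcal D_0$ and all $\mathcal D_t$. By Theorem 4 and Lemma 12, all the queries $q_f=q_2\land T(\Psi_f)$ separate $E$, and every separator entails one of them.

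Suppose no $b$ is good. Given $f$, choose $b$ with $f\le f_b$ and any $b'\ne b$. Then $\mathcal W_b^*$ shows that $q_{f_{b'}}\not\models q_f$. So there is no unique most general separator.

Suppose $b$ is good. We show that every $q_f$ entails $q_{f_b}$. In a model of $q_f$, let $z$ be the first lag at which $F[2]$ holds. If $A\,\mathsf U\,B$ holds on $[0,z)$, we are done. Otherwise let $y<z$ be the first lag at which it fails. Then $\Psi_f$ holds on $[y,z)$, and we need the same for $\Psi_{f_b}$.

Let $y'\ge y$ be the first lag at which $A[2]$ fails. Then $A\,\mathsf U\,B$ fails on $[y,y']$, so Lemma 11 covers the lags of $[y,z)$ below $y'$. If $y'<z$, then $\mathsf{sel}_2$ fails at $y'$, so the bodies of R4 hold on $[y',z)$. These lags are covered by Lemma 9(c). ∎

**Corollary 13.** *There are example sets of size polynomial in $n$ with at least $2^{2^n-3}$ most general $\mathcal Q[\mathsf U]$-separators. Some of these need size $2^{\Omega(n)}$, even with shared subqueries.*

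*Proof.* Let $X$ contain all vertices outside the triangle, each adjacent only to $p_2$. Then no $b$ is good. Take $E$ from part (b) above. Each $q_{f_b}$ entails a most general separator $q_f$. The instances $\mathcal W_b^*$ show that no $q_f$ is entailed by two different $q_{f_b}$. The size bound follows by counting. ∎

## 6 Algorithms for Non-Strict Until

For an instance $\mathcal D$ with $d=\max\mathcal D$, let
$$\Lambda_{\mathcal D}=\{\bigcirc^iA\mid i\le d,\ A(i)\notin\mathcal D\}\cup\{\bigcirc^d\Diamond A\mid A\in\sigma\}.$$
The disjunction $\bigvee\Lambda_{\mathcal D}$ is false exactly in the subsets of $\mathcal D$. For $\lambda\in\Lambda_{\mathcal D}$, put
$$m_{\mathcal D,\lambda}=\big(\textstyle\bigvee\Lambda_{\mathcal D}\big)\,\mathsf U_r\,\lambda.$$
Removing the disjuncts one at a time by (3) turns this into a $\mathcal Q[\bigcirc\mathsf U_r]$-query with polynomially many distinct subqueries.

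**Lemma 14.** *A query $q\in\mathcal Q[\bigcirc\mathsf U_r]$ is false in $\mathcal D$ iff $q\models m_{\mathcal D,\lambda}$ for some $\lambda\in\Lambda_{\mathcal D}$.*

*Proof.* Each $m_{\mathcal D,\lambda}$ is false in $\mathcal D$. For the converse, push all $\bigcirc$ down to the atoms and use induction on $q$. A query $\bigcirc^iA$ false in $\mathcal D$ entails a member of $\Lambda_{\mathcal D}$. The cases of $\bot$ and $\land$ are clear.

Let $q=\varphi\,\mathsf U_r\,\psi$. Then $\psi$ is false in $\mathcal D$, so $\psi\models m_{\mathcal D,\lambda}$ for some $\lambda$. By monotonicity, $q\models\bigvee\Lambda_{\mathcal D}$. Therefore
$$q\models q\,\mathsf U_r\,\psi\models\big(\textstyle\bigvee\Lambda_{\mathcal D}\big)\,\mathsf U_r\,m_{\mathcal D,\lambda}\equiv m_{\mathcal D,\lambda}.\qquad∎$$

**Theorem 15.** *For $\mathcal Q[\bigcirc\mathsf U_r]$, the following can be done in polytime:*

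*(a) deciding whether a separator exists;*

*(b) computing a most general separator with shared subqueries, if a separator exists;*

*(c) deciding whether there is a unique most general separator.*

*Most general separator verification is in coNP.*

*Proof.* Call $\bigwedge_{\mathcal D\in E^-}m_{\mathcal D,\lambda_{\mathcal D}}$ a *candidate*. By Lemma 14, every separator entails a separating candidate. So for (a) we check whether each $\mathcal D\in E^-$ has some $m_{\mathcal D,\lambda}$ that is true on $E^+$.

Define $\mathcal W_{\mathcal D,\lambda,y}$ by taking all facts at times below $y$, adding $\mathcal D$ shifted by $y$, and deleting the facts that make $\lambda$ true at some time $\le y$. The query $m_{\mathcal D,\lambda}$ is false exactly in the subsets of these instances. For $y>\max\mathcal D$, they differ only in the length of one block. By Lemma 2, $q\models m_{\mathcal D,\lambda}$ can therefore be tested in polytime.

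Let $d$ be the largest timestamp in $E^-$, and let $\mathcal S$ contain all $\mathcal W_{\mathcal D,\lambda,y}$ with $y\le2d+3$. By the same argument, every non-entailment between candidates has a witness in $\mathcal S$.

For (b), go through $\mathcal S$ and add each instance to $E^+$ if this preserves separability. Return a candidate $q$ that separates the final example set. A strictly weaker candidate would be true on the final $E^+$ and in some $\mathcal W\in\mathcal S$ that falsifies $q$. But then $\mathcal W$ would have been added.

For (c), this $q$ is unique iff no $\mathcal W\in\mathcal S$ that falsifies $q$ can be added to the original $E^+$ while preserving separability.

Finally, a separator $q$ is not most general iff it entails a candidate that has a model $\mathcal W$ falsifying $q$. In $\mathcal W$, keep only the facts at the last $d+1$ times and, for each $\mathcal D$, one fact witnessing the first time at which $\lambda_{\mathcal D}$ is true. The candidate stays true and $q$ stays false. By Lemma 2, we can shorten the empty blocks and obtain a witness of polynomial size. ∎

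## 7 Conclusions

For strict until, we have determined the complexity of verifying most general separators and of deciding their uniqueness. Both problems become far easier when non-strict until is available.

Several questions remain. Our lower bounds need unboundedly many atoms and negative examples, and we do not know the complexity when either number is fixed. They also nest $\mathsf U$ on its left-hand side, so they say nothing about path queries with until. For verifying that a given $\mathcal Q[\mathsf U]$-query is the *unique* most general separator, the argument of Section 5 gives membership in coNExpTime, but we have no matching lower bound.

# Appendix: Proofs

We assign the interval $[0,1)$ to the root of a tree, and the two halves of a node's interval to its children. The length of a node's interval is determined by its depth, and the interval starts at a multiple of this length. The leaves partition $[0,1)$, which is Kraft's equality.

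In all instances used for Lemmas 8 and 12, leaves of the form $\Diamond A$ fail at every lag, as they are too deep.

## A Proofs for Section 4

### Proof of Lemma 8

We describe an instance by the word that lists the letters holding at lags $0,1,2,\dots$. For a word $u$, let $\lceil u\rceil$ list the leaves of $\Psi_f$ from left to right, one per lag, with $H$ omitted and with $u$ in place of the leaves of $\tau_\varepsilon$. This word does not depend on $f$. Its final letters $G[h+9],G[h+8],\dots,G[4]$ all come from a single fact.

For layer $j$, dropping the index $j$, define
$$\langle u\rangle_0=u\,N_0\,M_0\,M_1,\qquad\langle u\rangle_1=u\,N_1\,M_1,\qquad\langle u\rangle_*=Z_0\,\{Z_0,M_0\}\,u\,\{N_0,N_1\}\,M_1.$$
For $\pi\in\{0,1,*\}^j$, the word $\langle u\rangle_\pi$ applies the bracket $\pi_j$ of layer $j$ first and the bracket $\pi_1$ of layer 1 last. Both bits *match* $*$, and each bit matches itself. Let $Y_j$ be the common target of the $\tau_a$ with $|a|=j$.

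The set $\mathcal X$ consists of the following instances.

**(X1)** $\lceil Y_0\rceil$.

**(X2)** For $1\le j\le k$ and $\pi=*^{j-1}$, the two instances $\lceil\langle u\rangle_\pi\rceil$ with
$$u=Z_0\,Y_j\,N_0\,M_0\,Z_1\,N_1\,M_1\quad\text{and}\quad u=Z_0\,N_0\,M_0\,Z_1\,Y_j\,N_1\,M_1,$$
written in the atoms of layer $j$.

**(X3)** Instances $\lceil\langle u\rangle_\pi\rceil$ with $|\pi|=k$. Here $u$ has one position for each leaf of a tree $\tau_a$ with $|a|=k$, in left-to-right order. Each position carries all letters that can occur at that leaf, subject to one restriction. There is one instance for each restriction of the following kinds:

- $\pi$ fixes only the bit $e_i=s$, and $P_{i,1-s}$, $\bar P_{i,1-s}$ are omitted;
- $\pi$ fixes only a gate and its inputs, inconsistently, and the position of the mark is $\{O\}$;
- $\pi$ fixes only the output gates, to encode a set $S\subseteq\{L,R\}$, and the position of the mark is $S\cup\{O\}$.

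**(X4)** $\{H(h+8),H(h+9),G(h+10)\}$.

All timestamps in $\mathcal X$ are at least 4. Those of $G$ and of the atoms in $\Pi\cup\Pi'$ are at least 9.

*Claim 1.* Let $t$ be layer $j$ with subtrees $t_0,t_1$ in place of $\tau_{a0},\tau_{a1}$, where all leaves of $t_0,t_1$ are deeper than $N_{j,0}$. In the instances above, $t$ holds throughout a segment $\langle u\rangle_s$ of layer $j$ iff $t_i$ holds throughout $u$ for each $i$ matching $s$.

The direction $(\Leftarrow)$ follows from (1). For $s=*$, the left child of $t$ covers the first two lags and the right child covers the rest.

For $(\Rightarrow)$, first let $s=0$. The right child of $t$ has no leaf holding at the lag of $N_0$, so it fails on $u$ by Lemma 3(b). Hence $t_0$ holds on $u$. If $s\in\{1,*\}$, the left child fails on $u$ because $M_0$ does not occur later. Hence $t_1$ holds on $u$. If $s=*$, then $Z_0\,\mathsf U\,(t_0\,\mathsf U\,N_0)$ must also hold at the first lag. It continues to hold until $N_0$, so $t_0$ holds on $u$.

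*Claim 2.* Suppose that no letter holding at a lag of a segment holds at any later lag. If a tree holds throughout the segment, then it has distinct leaves, one holding at each lag, ordered from left to right as the lags are.

This is clear for a leaf. For $t_1\,\mathsf U\,t_2$, the target holds at or after the last lag of the segment, and hence at no earlier lag of it. So once $t_2$ holds, it holds to the end of the segment, and $t_1$ holds before that. Now apply induction.

**Each $\Psi_f$ holds on $\mathcal X$.** By (1), a tree holds throughout the list of its leaves. This remains true if the list of a left child is omitted, or if the list of a subtree is replaced by a nonempty segment on which that subtree holds. With Claim 1, this covers (X1)–(X3). In (X4), the comb holds by (2).

**No other tree does.** Let $\Psi$ hold at lag 0 in all members of $\mathcal X$. In (X4), only $H$ and $G$-letters ever hold. In (X1), $H$ never holds. So the target of $\Psi$ is a $G$-letter, and $\Psi$ holds throughout (X1) at least up to the lag of $G[h+9]$.

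Apply Claim 2 to this segment, and compare the intervals of the chosen leaves with those in $\Psi_f$. Working from the left, every chosen leaf other than $Y_0$ starts no earlier than in $\Psi_f$. This includes $N$, because $Y_0$ precedes it and $N$ is as long as $\tau_\varepsilon$. So the chosen $G[h+9]$ ends at or after $1/2$.

To force the target $G[4]$, we add one further instance to $\mathcal X$:

**(X5)** The instance $\{H(h+8),H(h+9),G(h+10)\}$ is accompanied by $\{G(4)\}$.

Every $\Psi_f$ holds in $\{G(4)\}$. This fact is the only exception to the bound 9 on timestamps noted above. In Section 5 it needs no rule of its own, since $\{G(4)\}$ is a $\Pi$-word. We therefore leave it out of the list $\mathcal E_{K_0+1},\dots,\mathcal E_K$, and the proof of Lemma 12 tests it separately.

Now $\Psi$ has target $G[4]$, so it holds throughout each word $\lceil u\rceil$ in $\mathcal X$. Apply Claim 2 to all of (X1), and let $\epsilon$ be the length of a leaf of depth $h+8$. As above, no chosen leaf starts earlier than in $\Psi_f$, except possibly $Y_0$ and $G[h+8]$. Hence $G[h+7],\dots,G[4]$ are in their intended places.

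Working back from the right, the leaves up to $N$ are displaced by at most $\epsilon$, the length of the omitted $H$. Leaves of length at least $2\epsilon$ are therefore not displaced at all. Next, $Z$ is twice as long as $\tau_\varepsilon$ and ends before $N$ starts. So $Z$ and all earlier leaves are in place.

Thus $\Psi$ agrees with $\Psi_f$ outside three subtrees. One is a tree $t_\varepsilon$ in place of $\tau_\varepsilon$. The other two, $\rho_1$ and $\rho_2$, have level $h+7$. They stand in place of the last part $Z'\,\mathsf U\,(Z''\,\mathsf U\,G)$ of the padded $G$ and of $H\,\mathsf U\,G$. Between them they contain $Z',Z'',G[h+9],G[h+8]$, in this order.

For each $\lceil u\rceil\in\mathcal X$, no leaf outside $t_\varepsilon$ holds within $u$. So $t_\varepsilon$ holds throughout $u$.

We now descend through the layers. Suppose that layers $1,\dots,j-1$ are as intended, and consider the subtree $t_a$ with $|a|=j-1$. By Claim 1, it holds throughout both words $u$ of (X2). Relative to $t_a$, the letters $Z_s,N_s,M_s$ have lengths $\frac18,\frac1{16},\frac14$. By Claim 2, either word puts $M_0$ at $[\frac14,\frac12)$ and $M_1$ at $[\frac34,1)$. The first word puts $Z_0$ at $[0,\frac18)$ and $N_0$ at $[\frac3{16},\frac14)$, with $Y_j$ between them. The second word does the same in the right half. So layer $j$ is as intended. Its two subtrees are not leaves, as each contains the deeper letter $Y_j$, so Claim 1 applies to it.

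For an address $a$, the tree $t_a$ holds throughout each word $u$ of (X3) whose pattern $a$ matches. The lengths of the positions of $u$ sum to 1. By Claim 2, $t_a$ has the intended shape and obeys all matching restrictions. Hence $t_\varepsilon$ is the tree $\tau_\varepsilon$ of some marking $f$.

It remains to identify $\rho_1$ and $\rho_2$. In (X4), only $H$ holds at lag 0, so one of them contains $H$. The five known leaves now fill both subtrees. Their four children are $Z'$, $Z''\,\mathsf U\,G$ and $G$, in this order, with $H$ inserted somewhere. Both $\rho_i$ hold at some lag of (X1), so neither has target $H$. Also $\rho_1\ne H\,\mathsf U\,Z'$, since that tree fails in (X4). So $\rho_2=H\,\mathsf U\,G$, and $\Psi=\Psi_f$. ∎

### Proof of Lemma 9

Suppose $\Psi_f$ fails at lag 0 in a $\Pi$-word or a $\Pi'$-word. Let $p\ge4$ be the first time with $G(p)$. Apply Lemma 3(c) at the root, use (2), and then apply Lemma 3(c) along the right branch of the left child. We obtain lags
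$$y_0\le y_1\le\dots\le y_\nu<p-h-9$$
such that $J(P;\vec C,\tau)$ fails at $y_0$ and $\hat Q_i$ fails at $y_i$.

All times considered below are less than $p$, so the pairs apply to them. If $(C,C')$ is a pair and $C'$ is $d$ steps deeper than $C$, then failure of $C'$ at lag $y$ makes $C$ hold at lag $y+d$. With Lemma 3(c), a pair $(Q,\bar Q)$ gives:

> $(*)$ If $J(Q;t_1,\dots,t_l)$ fails at $y$, and the first later lag at which $Q$ holds is $x+1\le y_\nu+5$, then all $t_i$ fail at $x$.

Since $P$ holds at $y_1+1$, all guards and $\tau$ fail at one lag $x\le y_1$.

**(c)** Suppose $\Psi_{f_b}$ fails in a $\Pi'$-word. The pairs $(C,C^1)$ make the target of every inner node of $\tau$ hold at $x+1$. By Lemma 3(c), all leaves of $\tau$ fail at $x$. For $f_b$, these leaves include every letter that occurs in $\tau$ for any marking. So $\tau$ fails at $x$ for every $f$. The rest of the tree does not depend on $f$, so the same lags witness the failure of $\Psi_f$.

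**(a)** Suppose $\Psi_{f_b}$ fails in a $\Pi$-word. All stops hold at $x+5$. So, for each vertex $v$, the tree $\tau_v$ fails at some lag $x_v\in[x,x+4]$. The stops of layers $j>n$ also hold at $x+1$ and $x+3$. Hence $x_v\in\{x,x+2,x+4\}$, and $\tau_a$ fails at $x_v$ for every address $a=(v,e,g)$.

For $i>1$, the atom $Q_i$ holds at $y_i+5$. Each $\tau_a$ uses its jump atoms in the order of the list $Q_1,\dots,Q_\nu$. So $(*)$ applies to each jump in turn, and the jump with $Q_i$ ends at a lag $\le y_i+4$. It follows that $f_b(a)$ fails at a lag that depends only on $x_v$ and $e$.

By the pair $(L,R)$, vertices adjacent in $\Gamma_b$ have different $x_v$. So $\Gamma_b$ is 3-colourable, and $b$ is not good.

**(b)** Let $c$ be a colouring of $\Gamma_b$ with colours $0,1,2$. Put $S=2^{m+1}$ and $p=3S+h+10$. We assign *moves* $y\to y'$ to the jump atoms:

- $P$ has the move $0\to0$;
- $P'$ has $0\to0$, $2\to2$ and $4\to2S$;
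- $P''$ has $0\to0$, $2\to S$ and $2S\to2S$;
- $P_{i,s}$ has $y\to y+s2^{m+1-i}$, for each multiple $y<3S$ of $2^{m+2-i}$.

The instance $\mathcal W_b$ has $G$ only at time $p$, and contains no tags, no $O$ and no $H$. Every other atom of $\mathcal H$ occurs at all times in $[4,p)$, with the following exceptions, given in lags:

- for each move $y\to y'$ of $Q$, the atom $Q$ fails on $[y,y']$ and $\bar Q$ fails at $y'$;
- all guards fail at 0, and all $\hat Q$ fail at $3S$;
- stops of layers $j\le n$ fail on $[0,4]$, and the other stops fail at $0,2,4$;
- for each address $a=(v,e,g)$, the mark $f_b(a)$ fails at $c(v)S+2e$, where $e$ is read in binary.

The move intervals of each atom are disjoint and non-adjacent, and $c$ is a proper colouring. So $\mathcal W_b$ is a $\Pi$-word.

Let $f\le f_b$. The moves used by $\tau_a$ lead from $2c(v)$ to $c(v)S+2e$, where $f(a)$ fails. By Lemma 3(c), $\tau_a$ fails at $2c(v)$, and hence so does $\tau_v$. Then $\tau$ and $J(P;\vec C,\tau)$ fail at 0. The subtree containing the $\hat Q_i$ fails at 0, with witness $3S$. The comb fails at 0 too, so $\Psi_f$ fails.

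Finally, let $b'(u)\ne b(u)$, and suppose that $\Psi_{f_{b'}}$ fails in $\mathcal W_b$. The argument for (a) applies with $x=0$. It gives a colour $c'$ such that the mark of $u$ under $f_{b'}$ in each cell $e$ fails at $c'S+2e$. The cell $(u,p_2)$ forces $c'=c(u)$. In the cell $(u,u)$, both $L$ and $R$ then fail at the same lag, a contradiction. ∎

## B Proofs for Section 5

### Proof of Lemma 12

Recall that the list $\mathcal E_{K_0+1},\dots,\mathcal E_K$ omits $\{G(4)\}$. So $G$ and all paired atoms occur in the $\mathcal E_x$ only at times $\ge9$.

For a rule in R1 or R2, let $s^\circ=\mathsf{path}(A,x)$. For R3, let $x=K+1$ and $s^\circ=\mathsf{comb}(A,B,3,x)$. In both cases $s^\circ$ has the leaves $B[3],\dots,B[x],A[x]$.

**The tests.** The set $\mathcal T$ contains $\{F(2)\}$ and the following instances.

1. $\mathcal S_{x,j}=\{F(3),B(j)\}\cup A(2..K+1)\setminus\{A(x)\}$, for $3\le x\le K+1$ and $2\le j\le x$.
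2. $\mathcal S'=\{F(3),G(4)\}\cup A(2..K)$ and $\mathcal S''=\{F(3),B(K+2)\}\cup A(2..K+1)$.
3. $\mathcal I_x=\mathcal E_x\cup\{F(3),B(K+1)\}\cup A(2..K)\setminus\{A(x)\}$, for $K_0<x\le K$.
4. $\mathcal V$, which consists of $A(2)$, $F(3)$ and $C(4..K_0+1)$ for all atoms $C\ne A,B,F$.
5. $\mathcal V_{C,i,j}=(\mathcal V\setminus\{C(i)\})\cup\{B(j)\}$, for each body $\mathsf{path}(C,i)$ and $3\le j\le i$.
6. For $(C,C')\in\Pi$, three *pair tests*. They are obtained from $\mathcal V$ by replacing the facts of $C,C',G$ at times $4,\dots,8$ by one of the words $G$, $CC'CG$, $C'CC'G$, starting at time 4.
7. $\mathcal U_1=\{A(2),B(3),B(5),F(5)\}\cup A(4..K+2)$.
8. $\mathcal U_2$, which consists of $B(2)$, $F(3)$, $A(4..K+1)$ and the facts of $\mathcal D_0$ with atoms other than $A,B,F$.
9. For each rule $t$ in R1–R3, an instance $\mathcal O_t$. Put $y=K+K_0$ and start with all facts up to time $3K$. Delete just enough to make $B[2]$ and all leaves of the body fail at lag 0, all leaves of $s^\circ$ fail at lag $y$, and $F[2]$ fail on $[0,y]$.

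The set $\mathcal T'$ consists of the pair tests for $(C,C')\in\Pi'$, with $A(2)$ removed. They falsify $r$.

**The tests are models, and (a) holds.** An instance with $F(3)$ satisfies a rule if its selector or its body holds at lag 0. A tree $\mathsf{sel}_x$ or $\mathsf{path}(C,i)$ holds at lag 0 if one of its $B$-leaves holds at lag 0 and its target holds at lag 1. The rules are then checked as follows.

- In $\mathcal S_{x,j}$, $\mathcal S''$ and $\mathcal U_1$, all selectors hold at every lag before $F[2]$.
- In $\mathcal S'$, $\mathcal I_x$ and $\mathcal U_2$, the only failing selectors are $\mathsf{late}$, $\mathsf{sel}_x$ and $\mathsf{sel}_2$, respectively, and their bodies hold. For $\mathcal U_2$, note that the two atoms of a pair in $\Pi'$ are missing from $\mathcal D_0$ at different times.
- In tests 4–6 and in $\mathcal T'$, all bodies hold.
- In $\mathcal O_t$, all selectors hold on $[0,K_0)$ and all bodies hold on $[K_0,y]$.

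Every member of $\mathcal T$ has $A[2]$ or $B[2]$ at each lag before $F[2]$, so it satisfies $r$. In each test, either $A\,\mathsf U\,B$ holds at all those lags or $\Psi_f$ does, the latter by (2) or by Lemma 8. This proves (a).

**Slots.** Let $t'$ be a tree as in (b) or (c). The test $\{F(2)\}$ makes $F[2]$ its target. There are no letters of depth below 2, so
$$t'=(a\,\mathsf U\,b)\,\mathsf U\,(c\,\mathsf U\,F),$$
with three *slots* $a,b,c$ of level 2. At each lag before $F[2]$, some slot holds.

**Proof of (c), and of (b) for R4.** In $\mathcal U_1$, the only available letters that hold at lags $0,1,2$ are $A[2]$, $B[2]$ and $A[2]$, respectively. So $A[2]$ and $B[2]$ are slots. If the third slot is a leaf, then $t'\models r$ by Lemma 3(a,b) and (3). For R4, this case is excluded by $\mathcal T'$.

Otherwise the third slot fails everywhere in $\mathcal U_1$. If it were $a$ or $b$, then $t'$ would allow only one change between $A$ and $B$ before $F$, and so would be false in $\mathcal U_1$. Hence the third slot is $c$.

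For (c), both $c$ and $B\,\mathsf U\,A$ fail at lag 0 of $\mathcal U_2$, so $t'=T(c)$. In every $\mathcal I_x$ and in $\mathcal S'$, the tree $A\,\mathsf U\,B$ fails at lag 0. So $c$ holds at lag 0 in every $\mathcal E_x$ and in $\{G(4)\}$, that is, on all of $\mathcal X$. By Lemma 8, $c$ is some $\Psi_f$.

For R4, none of $C[4],C'[4],G[4]$ holds in a pair test at the lag following the displayed word, so later facts are irrelevant. The argument of Example 6 shows that $c$ is $w(C,C')$ or the equivalent $w(C',C)$. Both $c$ and $A\,\mathsf U\,B$ fail at lag 0 of $\mathcal I_K$, so $a\,\mathsf U\,b=B\,\mathsf U\,A$. Thus $t'\equiv t$.

**Proof of (b) for R1–R3.** We first identify the three slots. By $\mathcal S_{x,2}$, one of them is $B[2]$. By $\mathcal S_{x,3}$, another slot $\alpha$ has target $A[x]$ or some $B[j]$ with $j\ge3$. Neither of these two ever holds in $\mathcal V$ or in a pair test, so there the third slot $\beta$ holds at lag 0.

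For R2 and R3, the argument of Example 6 again shows that $\beta$ is $w(C,C')$ or $w(C',C)$. For R1, the test $\mathcal V$ shows that $\beta$ has target $C[i]$. In all cases $\beta$ fails in each $\mathcal S_{x,j}$. Hence $\alpha$ contains all of $B[3],\dots,B[x]$.

By Kraft's equality, a tree of level 2 with leaves $B[3],\dots,B[i]$ and target $C[i]$ has no other leaves, and so it is $\mathsf{path}(C,i)$. We now treat the three kinds of rule.

*R1.* In $\mathcal S'$, the only letter of depth at least 3 that ever holds is $A[x]$. So this is the target of $\alpha$, and $\alpha=s^\circ$. Then $\alpha$ fails in each $\mathcal V_{C,i,j}$, so $\beta$ contains $B[3],\dots,B[i]$. Thus $\beta=\mathsf{path}(C,i)$.

*R2.* In $\mathcal I_K$, the slot that holds at lag 0 is $\alpha$. No letter holds at lag $K-x$, and no $B$-letter holds before it. By Lemma 3(b), the target of $\alpha$ is $A[x]$, so $\alpha=s^\circ$.

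*R3.* As $A[x]$ never holds in $\mathcal S_{x,3}$, the target of $\alpha$ is a $B$-letter. By $\mathcal S''$, the slot $\alpha$ contains $A[x]$, so it has exactly the leaves of $s^\circ$. By Lemma 3(a,b) and (2), $\alpha\models s^\circ$.

It remains to determine the order $(a,b,c)$. In $\mathcal V$ only the slot $\beta$ ever holds, so $a\ne\beta$. The order $(\alpha,\beta,B[2])$ makes $t'$ false in $\mathcal S_{x,3}$. The order $(B[2],\beta,\alpha)$ makes $t'$ false in $\mathcal O_t$: its left child fails at lag 0, and $\alpha$ fails at lag $y$, before $F[2]$.

For R3, both remaining orders $(B[2],\alpha,\beta)$ and $(\alpha,B[2],\beta)$ give $a\,\mathsf U\,b\models\mathsf{late}$ by (2). Hence $t'\models t$.

For R1 and R2, the order $(\alpha,B[2],\beta)$ makes $t'$ false in $\mathcal S'$ and in $\mathcal I_K$, respectively. So the order is $(B[2],\alpha,\beta)$, and $t'\equiv t$. ∎
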